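# Optimal Rounding for MIN 2SAT and its Generalizations, under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum and Pathria studied the problem of minimizing the weight of satisfied *genclauses*, which are arbitrary boolean functions of two variables. They identified polynomial and 2-approximable cases and asked for an extension to $k$ variables. We study the best approximation factor for an arbitrary finite family of boolean functions. All optimality claims assume the Unique Games Conjecture and $NP\not\subseteq BPP$.

For *MIN 2SAT* we prove that thresholding a single Gaussian projection of the semidefinite solution comes arbitrarily close to the best factor. This is the *MIN 2SAT* counterpart of Austrin's positivity conjecture. The same rounding is optimal for *MIN kSAT* for all large $k$.

For every nondegenerate family with a constant factor approximation, the best factor lies between $wd$ and $wd+1$, where $w$ and $d$ are integers read off the truth tables. We find it exactly in several broad cases, and in all cases give an algorithm that comes arbitrarily close to it. The largest finite factor for functions of $k$ variables is exactly $k\lceil k/2\rceil$, and the only NP-hard families with a factor below 2 consist of ordinary clauses.

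## 1 Introduction

A *genclause* is a nonconstant boolean function. For a finite family $F$ of genclauses, an instance of *MIN GENSAT*$(F)$ is a list of members of $F$, each applied to a tuple of variables and given a nonnegative weight. A tuple may repeat a variable but may not negate it. We seek a truth assignment that minimizes the weight of the satisfied genclauses. These are exactly the boolean minimum constraint satisfaction problems.

Let $\tau(F)$ be the infimum of the factors achieved in expectation by randomized polynomial time algorithms. We call $F$ *degenerate* if the all-0 or the all-1 assignment falsifies all its members. The problem is then trivial.

Hochbaum and Pathria [HP00] considered genclauses on two variables, the problem *MIN GEN2SAT*. They gave a 2-approximation for families containing neither $a\equiv b$ nor both of $ab$ (and) and $a\downarrow b$ (nor). Khanna, Sudan, Trevisan and Williamson [KSTW01] classified all boolean families up to constant factors. Our concern is the constant itself, and how to attain it.

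All lower bounds on $\tau$, and hence all optimality claims, use the following hypothesis.

**(H)** The Unique Games Conjecture holds and $NP\not\subseteq BPP$.

A proof of the conjecture has been announced in [Ope26].

In Section 2 we treat ordinary clauses. The best known factor for *MIN 2SAT* is 1.1037, due to Avidor and Zwick [AZ05]. Austrin [Aus10] proved hardness for two-variable maximization problems from "positive" configurations of vectors. He conjectured that these are the hardest to round, which would make the threshold schemes of Lewin, Livnat and Zwick [LLZ02] optimal. Their optimality is known for *MAX 2SAT* by a computer-assisted proof [BHZ24], and is conjectured for *MAX DICUT* and *MAX 2AND* [BHPZ23]. We prove it for *MIN 2SAT* and its subfamilies, and for *MIN kSAT* with $k$ large.

In Section 3 we treat arbitrary genclauses. We determine $\tau(F)$ to within an additive 1, often exactly, and give a rounding that approaches $\tau(F)$ whenever it is finite. The general rounding theorem of [RS09] has an additive error and does not provide this. A multiplicative rounding theorem for minimization over arbitrary domains was claimed and later withdrawn (see [EVW15, DKM18]). Table 1 shows the outcome for two variables.

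**Table 1.** Best factors for nondegenerate families of two-variable genclauses, under (H). The first applicable row is used, and the order of the arguments is ignored. Here $a>b$ means $a\bar b$, and $\sigma(F)$ is defined in Section 2.2.

| Family | $\tau(F)$ | Rounding |
|---|---|---|
| contains $a\equiv b$, or both $ab$ and $a\downarrow b$ | $\infty$ | none |
| contains $ab$ or $a\downarrow b$ | 2 | LP threshold |
| does not contain $a\to b$ | 1 | LP threshold |
| contains $a\oplus b$ or $a>b$ | 2 | LP threshold |
| all others, including *MIN 2SAT* | $\sigma(F)\in[1.095,\,1.1037]$ | Gaussian threshold |

## 2 Approximation Algorithm for *MIN 2SAT*

We use the basic semidefinite relaxation (SDP). It has a unit vector $\mathbf v_0$ and a unit vector $\mathbf v_y$ for each variable $y$. Each genclause $f$ of the instance has a distribution $\mu$ on the assignments to its variables. With $\chi_y=2y-1$, it is required that

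$$\mathbf v_0\cdot\mathbf v_y=E_\mu[\chi_y],\qquad \mathbf v_y\cdot\mathbf v_{y'}=E_\mu[\chi_y\chi_{y'}].$$

The objective is the weighted sum of the numbers $\mathrm{cost}(\mu)=\mu(f=1)$. We write $x_y=(1+\mathbf v_0\cdot\mathbf v_y)/2$.

The precision to which (SDP) is solved can be ignored. Instances with optimum 0 are solved by Lemma 5 below. For the others, with integer weights, a small additive error is a small relative error.

### 2.1 Results of Raghavendra, Steurer, Neeman and Others

We use the following results.

(1) Raghavendra [Rag08]. Suppose an instance of total weight 1 has (SDP) value $c$ and optimum $s$. For every $\eta>0$ it is Unique Games hard to distinguish such instances of optimum at most $c+\eta$ from those of optimum at least $s-\eta$. Thus, under (H) and for finite $\tau(F)$, every instance satisfies $\mathrm{OPT}\le\tau(F)\,\mathrm{SDP}$.

(2) Raghavendra and Steurer [RS09]. If all instances satisfy $\mathrm{OPT}\le\alpha\,\mathrm{SDP}$, then for every $\eta>0$ one can find in polynomial time an assignment of cost at most $\alpha\,\mathrm{SDP}+\eta W$, where $W$ is the total weight.

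(3) Neeman [Nee14], extending Borell's theorem for two sets. Let $M$ be a correlation matrix with nonnegative entries, and let $Y_1,\dots,Y_k\in\mathbb R^n$ be centered Gaussian vectors with joint covariance $M\otimes I_n$. Among sets $A_i$ of given Gaussian measures, $\Pr[Y_i\in A_i\text{ for all }i]$ is maximized by half-spaces with a common normal.

(4) Gebelein [Geb41]. If $G_1,G_2$ are standard jointly normal variables with correlation $\rho$, then $|\mathrm{Cov}(g_1(G_1),g_2(G_2))|\le|\rho|\sqrt{\mathrm{Var}\,g_1(G_1)\,\mathrm{Var}\,g_2(G_2)}$.

(5) Bertsimas, Teo and Vohra [BTV99]. *MIN kSAT* has a $(2-2^{1-k})$-approximation.

### 2.2 A Lower Bound from Positive Configurations

For the rest of Section 2, $F$ is a nondegenerate family of disjunctions of at most $k$ literals. A literal can be deleted from a clause by giving it a private variable. So, without changing $\tau(F)$, we close $F$ under deletion of literals. By nondegeneracy it then contains $a$ and $\bar a$. We may assume that no clause of an instance repeats a variable: equal literals can be merged, and clauses with opposite literals can be dropped.

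A *configuration* is a clause $f\in F$ with a distribution $\mu$ on its assignments whose marginals $p_i=\mu(y_i=1)$ lie in $(0,1)$. Let $M(\mu)$ be the correlation matrix of $\mu$. Put $s_i=1$ if the $i$th literal is negated and $s_i=-1$ otherwise. The configuration is *positive* if $s_is_jM_{ij}\ge0$ for all $i,j$, that is, if no two literals are negatively correlated.

Let $h$ map marginals to $[0,1]$, and let $\Phi$ be the standard normal distribution function. Draw $G\sim N(0,M(\mu))$ and set $y_i=1$ when $G_i\le\Phi^{-1}(h(p_i))$. Let $\mathrm{val}(\mu,h)$ be the probability that $f$ is satisfied. It is jointly continuous in $M$ and the numbers $h(p_i)$, and 1-Lipschitz in each of the latter. Define

$$\sigma(F)=\sup_\pi\ \min_h\ \frac{E_{\mu\sim\pi}\,\mathrm{val}(\mu,h)}{E_{\mu\sim\pi}\,\mathrm{cost}(\mu)},$$

where $\pi$ ranges over finitely supported distributions on positive configurations. Taking $a$ and $\bar a$ equally often, with marginal $1/2$, gives $\sigma(F)\ge1$.

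The next lemma adapts Austrin's hardness result [Aus10]. Its proof uses a discretized sphere, as in [FS02].

**Lemma 1** *Under (H), $\sigma(F)\le\tau(F)$.*

**PROOF.** Fix $\pi$, and let $B$ be the finite set of marginals that occur. Mixing a configuration with the product distribution of the same marginals preserves positivity. By continuity we may therefore assume that every $\mu$ has full support. In particular, $|M_{ij}|<1$ for $i\ne j$.

Fix a small $\eta>0$ and a large $n$. Partition the unit sphere of $\mathbb R^n$ into finitely many measurable cells of diameter at most $\eta$, and choose a point $\mathbf q_Z$ in each cell $Z$. Create a variable $(p,Z)$ for each $p\in B$ and each cell, with vector

$$(2p-1)\mathbf v_0+2\sqrt{p(1-p)}\,\mathbf q_Z,\qquad \mathbf v_0\perp\mathbb R^n .$$

To generate a clause, draw $(f,\mu)\sim\pi$ and Gaussian vectors $Y_i$ with covariance $M(\mu)\otimes I_n$. Apply $f$ to the variables $(p_i,Z_i)$, where $Z_i$ contains $Y_i/\|Y_i\|$. The weight of a clause is its probability.

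For large $n$, with probability at least $1-\eta$ all products $\mathbf q_{Z_i}\cdot\mathbf q_{Z_j}$ are within $3\eta$ of $M_{ij}$. Discard the other outcomes. A remaining clause, say of length $\ell$, has distinct variables. Its inner products exceed the second moments of $\mu$ by numbers $\Delta_{ij}$ with $|\Delta_{ij}|\le3\eta$. Since $\mu$ has full support,

$$\mu+2^{-\ell}\sum_{i<j}\Delta_{ij}\chi_i\chi_j$$

is a distribution with the required moments. Hence $\mathrm{SDP}\le E_\pi\mathrm{cost}(\mu)+O(\eta)$.

Given an assignment, let $h(p)$ be the Gaussian measure of the set of $Y$ for which the variable $(p,\text{cell of }Y/\|Y\|)$ is 1. The $i$th literal is false exactly when $s_iY_i$ lies in a certain set. That set has measure $h(p_i)$ if $s_i=1$, and $1-h(p_i)$ otherwise. The vectors $s_iY_i$ have nonnegative correlations. So, by result (3), the clause generated from $\mu$ is false with probability at most $1-\mathrm{val}(\mu,h)$. Thus $\mathrm{OPT}\ge\min_hE_\pi\mathrm{val}(\mu,h)-\eta$.

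Apply result (1) and let $\eta\to0$. ∎

### 2.3 Approximation Result for *MIN 2SAT*

Write $\sigma=\sigma(F)$ and fix a finite set $B\subset(0,1)$. As in [BHPZ23], consider a game in which one player picks $h\in[0,1]^B$ and the other picks a positive configuration with marginals in $B$. The payoff $\mathrm{val}(\mu,h)-\sigma\,\mathrm{cost}(\mu)$ is continuous, and both strategy sets are compact. The definition of $\sigma$ and the minimax theorem give a random $h$ such that

$$E_h\,\mathrm{val}(\mu,h)\le\sigma\,\mathrm{cost}(\mu)\tag{A}$$

for every positive configuration with marginals in $B$.

Nothing in this construction refers to the other configurations. Nevertheless, the unit clauses bound the variance of a rounded variable, and this limits the harm done by a negative correlation.

**Lemma 2** *Inequality (A) holds for every configuration of two literals with marginals in $B$, positive or not.*

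**PROOF.** Let $\bar h(p)=E\,h(p)$. Configurations of one literal are positive, so (A) gives

$$\bar h(p)\le\sigma p,\qquad 1-\bar h(p)\le\sigma(1-p).$$

At least one of $\bar h(p)\le p$ and $1-\bar h(p)\le1-p$ also holds. The product therefore loses the factor $\sigma$ only once. By concavity,

$$E\big[h(p)(1-h(p))\big]\le\bar h(p)(1-\bar h(p))\le\sigma\,p(1-p).\tag{B}$$

Suppose the two literals have correlation $-\rho<0$ under $\mu$. Let $\mu_0$ be the product distribution with the same marginals, which is positive. The clause is false exactly when both literals are false, so

$$\mathrm{cost}(\mu)=\mathrm{cost}(\mu_0)+\rho\sqrt{p_1(1-p_1)\,p_2(1-p_2)} .$$

For fixed $h$, with $h_i=h(p_i)$, result (4) gives

$$\mathrm{val}(\mu,h)\le\mathrm{val}(\mu_0,h)+\rho\sqrt{h_1(1-h_1)\,h_2(1-h_2)} .$$

Take expectations. Bound the first term by (A), and the second by the Cauchy–Schwarz inequality and (B). The resulting bound is $\sigma\,\mathrm{cost}(\mu)$. ∎

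A *Gaussian threshold scheme* is a finitely supported distribution on step functions $h:[0,1]\to[0,1]$. To round, draw $h$ and one standard Gaussian vector $\mathbf g$, and set

$$y=1\iff \mathbf g\cdot\mathbf v_y^\perp\le\Phi^{-1}(h(x_y)).$$

Here $\mathbf v_y^\perp$ is the normalized component of $\mathbf v_y$ orthogonal to $\mathbf v_0$, chosen arbitrarily if that component is zero. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 1** *Let $F$ be a nondegenerate family of disjunctions of at most $k$ literals, and let $\sigma(F)<\lambda<2$. If $k\le2$ or $\lambda\ge\varphi$, then some Gaussian threshold scheme is a $\lambda$-approximation.*

*Consequently, under (H), if $k\le2$ or $\tau(F)>\varphi$, then $\tau(F)=\sigma(F)$, and Gaussian threshold schemes come arbitrarily close to this factor.*

**PROOF.** Put $\gamma=1-1/\lambda\in(0,1/2)$. Let $B$ be a grid of mesh $\delta$ in $[\gamma,1-\gamma]$, and draw $h$ as in (A). Extend $h$ by 0 on $[0,\gamma]$ and by 1 on $[1-\gamma,1]$. In between, use its original value at the nearest grid point. Thus a literal is fixed to true when its marginal probability of being true is at least $1/\lambda$.

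Consider a clause of (SDP) cost $\varepsilon$. We show that it is satisfied with probability at most $\lambda\varepsilon$. This is clear if $\varepsilon\ge1/\lambda$, so suppose $\varepsilon<1/\lambda$. Then none of its literals is fixed to true. Delete those fixed to false. If none remains, the clause is false. Otherwise we have a configuration $\mu$ with marginals in $(\gamma,1-\gamma)$ and with $\gamma<\mathrm{cost}(\mu)\le\varepsilon$.

If $\lambda\ge\varphi$, this configuration is positive. Indeed, each literal is false with probability less than $1/\lambda$, while any two are both false with probability at least

$$1-\varepsilon>1-1/\lambda\ge1/\lambda^2 .$$

Move each marginal to its grid point by flipping that variable independently, in one direction only, with probability at most $\delta/\gamma$. This multiplies covariances by positive numbers and changes $\mu$ by at most $k\delta/\gamma$ in total variation. The resulting configuration satisfies (A), either by positivity or by Lemma 2.

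Let $\eta=(\lambda-\sigma)\gamma/2$. By uniform continuity, for small $\delta$ the clause is satisfied with probability at most $\sigma\,\mathrm{cost}(\mu)+\eta$. Rounding the values of $h$ to a finite set of mesh $\eta/k$ makes the scheme finitely supported and adds at most $\eta$. Since $\mathrm{cost}(\mu)>\gamma$, the total is at most $\lambda\,\mathrm{cost}(\mu)\le\lambda\varepsilon$.

The last assertion follows because $\sigma(F)\le\tau(F)<2$, by Lemma 1 and result (5). ∎

### 2.4 Applications

Theorem 1 applies to *MIN kSAT* for all sufficiently large $k$. Vertex cover in graphs of maximum degree $k$ reduces to it [MR96]: take a clause for each vertex, and a variable for each edge that appears with opposite signs at its two ends. The hardness factor of this vertex cover problem tends to 2 as $k$ grows [AKS11], so eventually $\tau>\varphi$.

For the last row of Table 1, take the clause $a\to b$ with marginals $1/2$ and variable correlation $\cos\theta<0$. This is the familiar hard configuration for *MAX CUT*. It is positive and has cost $(3+\cos\theta)/4$. A threshold $t$ falsifies the clause with probability $\frac12\Pr[|t-S|<|D|]$, where $S=(G_1+G_2)/2$ and $D=(G_1-G_2)/2$ are independent centered normals. The probability is largest at $t=0$, where it is $\theta/2\pi$. Taking $\theta=2.52$ gives $\sigma(F)>1.095$. The upper bound in that row is from [AZ05].

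## 3 Approximability of *MIN GENSAT*

For a genclause $f$, let $R_f=f^{-1}(0)$ be its *relation*. Call $F$ a *covering family* if it is nondegenerate and each $R_f$ is defined by a conjunction of positive clauses, implications and negative literals. We continue the list of known results, now under (H).

(6) If $F$ is nondegenerate and $\tau(F)<\infty$, then $F$ is a covering family, possibly after complementing all variables [KSTW01, DK13].

(7) Khot and Regev [KR08]. For $w\ge2$, vertex cover in $w$-uniform hypergraphs has no approximation factor below $w$.

(8) Ene, Vondrák and Wu [EVW15], in the form of [DKM18, Theorem 1]. If $a\oplus b\in F$, then $\tau(F)$ is at least the integrality gap of the basic linear relaxation (LP).

The relaxation (LP) has a value $x_y\in[0,1]$ for each variable. Each genclause has a distribution on tuples with these marginals, and the objective is that of (SDP).

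By result (6), it suffices to consider covering families.

### 3.1 Width and Depth

Let $R$ be a relation of a covering family. Give each tuple an extra coordinate $r_0=0$. Write $i\preceq j$ if $r_i\le r_j$ for all $r\in R$. A set of coordinates is *blocking* if no tuple of $R$ vanishes on it. The form of the defining clauses gives

$$r\in R\iff r_i\le r_j\text{ whenever }i\preceq j,\ \text{ and }\{i:r_i=0\}\text{ is not blocking}.\tag{C}$$

The *width* $w$ of $F$ is the largest size of a minimal blocking set in any of its relations.

A *ladder* of length $m$ in $R$ is a sequence $(i_1,j_1),\dots,(i_m,j_m)$ such that:

- $i_t\preceq j_t$ and $i_t\notin\{0,j_t\}$ for every $t$;
- $i_t\not\preceq j_s$ whenever $s<t$;
- $J=\{j_1,\dots,j_m\}$ is not blocking.

The $2m$ coordinates are distinct, and only $j_1$ can be 0. Otherwise we would have $i_t\preceq j_s$ for some $s<t$. The *depth* $d$ of $F$ is the largest length of a ladder in any of its relations.

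A *cap* of a ladder is a set $C$ of exactly $w$ coordinates that is minimal subject to $J\cup C$ being blocking. Put

$$u=\begin{cases}wd+1&\text{if some ladder of length $d$ has a cap,}\\ wd&\text{otherwise.}\end{cases}$$

By nondegeneracy, some relation has a blocking set and some relation has a coordinate $i\neq0$ that is constantly 0. Hence $w,d\ge1$.

We call $F$ *linked* if some relation has distinct nonconstant coordinates $i\preceq j$. It is *strictly linked* if they can be chosen with $j\not\preceq i$. The projection on such a pair is the relation of $a>b$ in the strict case, and of $a\oplus b$ otherwise. If $d\ge2$, the pair $(i_2,j_2)$ shows that $F$ is linked. For an unlinked family, (C) becomes

$$r\in R\iff r\text{ vanishes on the constantly 0 coordinates and has a 1 in every blocking set}.\tag{D}$$

A genclause added to an instance is *hard* if its weight exceeds the total original weight.

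**Lemma 3** *Adding to a covering family the genclauses obtained by projecting relations and fixing variables does not change $\tau$. This adds $a$ and $\bar a$. If the family is linked, $a\oplus b$ may be added as well.*

**PROOF.** A projection is simulated by giving private variables to the omitted coordinates. Projecting on a constantly 0 coordinate gives $a$, and a hard copy of $a$ forces a variable to 0.

The projection on a minimal blocking set contains all unit vectors but not the zero vector. Forcing all but one of its variables to 0 gives $\bar a$, and a hard copy of $\bar a$ forces a variable to 1. Finally, $a\oplus b$ is the sum of $a>b$ and $b>a$.

Each simulation preserves the optimum, and any solution of the new instance yields a solution of the old one of no greater cost. ∎

The parameters $w,d,u$ always refer to the original family.

### 3.2 Characterizing Approximability

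**Lemma 4** *Under (H), $\tau(F)\ge wd$. If $F$ is linked, then $\tau(F)\ge u$ in each of the following cases: $w=1$; $d=1$; $F$ is not strictly linked.*

**PROOF.** If $F$ is unlinked, then $d=1$, and we may assume $w\ge2$. By (D), the projection on a minimal blocking set of size $w$ is the positive clause of that size. Together with $a$, it expresses hypergraph vertex cover, so result (7) applies.

Let $F$ be linked. By Lemma 3 and result (8), it suffices to construct gap instances. Take a ladder of length $d$ in $R_f$. Apply $f$, with weight 1, to distinct variables named by its coordinates. Add variables $z_0,\dots,z_d$ and hard genclauses enforcing

$$z_0=0,\qquad y_{j_t}=z_{t-1},\qquad y_{i_t}=z_t\qquad(1\le t\le d).$$

The equation for $j_1$ is omitted if $j_1=0$. An assignment of cost 0 has $z_t\le z_{t-1}$ for every $t$, and therefore $z_0=\dots=z_d=0$.

*The bound $wd$.* Add a hard copy of the projection on a minimal blocking set of size $w$, on new variables, and tie each of them to $z_d$ by a hard equation. This forces $z_d=1$, so $\mathrm{OPT}\ge1$.

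Put $\varepsilon=1/(wd)$ and give $z_t$ the value $t\varepsilon$. The added projection has (LP) cost 0 under the uniform distribution on unit vectors.

For $1\le s\le d$, let $r^s$ vanish exactly on the coordinates that are $\preceq$ one of $j_1,\dots,j_s$. It respects $\preceq$. Its zero set is not blocking, since a tuple of $R_f$ vanishing on $J$ vanishes on that set. So $r^s\in R_f$ by (C). By the ladder conditions, its coordinates $i_t,j_t$ are both 0 for $t\le s$ and both 1 for $t>s$.

Give $f$ the following distribution:

- mass $\varepsilon$ on each of $r^1,\dots,r^{d-1}$;
- mass $1-d\varepsilon$ on $r^d$;
- mass $\varepsilon$ on the tuple whose ones are exactly $i_1,\dots,i_d$.

Coordinate $j_t$ has marginal $(t-1)\varepsilon$, and coordinate $i_t$ has marginal $t\varepsilon$. All hard genclauses therefore have (LP) cost 0. The total cost is $\varepsilon$, so the gap is at least $wd$.

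*The bound $wd+1$.* Suppose the ladder has a cap $C$. Instead of adding the projection, tie $y_c$ to $z_d$ for each $c\in C$. An assignment of cost 0 would vanish on the blocking set $J\cup C$, so again $\mathrm{OPT}\ge1$.

For $c\in C$, let $r^{s,c}$ vanish exactly on the coordinates that are $\preceq$ a member of $\{j_1,\dots,j_s\}\cup(C\setminus\{c\})$. It lies in $R_f$ by (C) and the minimality of $C$. The tuple $r^{d,c}$ must be 1 at $c$, and hence so is every $r^{s,c}$. In particular, $C$ is disjoint from the ladder.

We claim that $r^{s,c}$ agrees with $r^s$ on the ladder. This is clear if $w=1$ or $d=1$. In the remaining case, $w\ge2$ and $F$ is not strictly linked. It is enough to rule out $i_t\preceq c'$ for $t\ge2$ and $c'\in C$. Both coordinates are nonconstant, so this would imply $c'\preceq i_t$. But $r^{d,c'}$ is 1 at $c'$ and 0 at $i_t$.

Now put $\varepsilon=1/(wd+1)$ and again give $z_t$ the value $t\varepsilon$. Use the distribution above, with $r^s$ replaced by $r^{s,c}$ for a uniform $c\in C$. Each member of $C$ has marginal $(1-\varepsilon)/w=d\varepsilon$, as required. The gap is at least $wd+1$. ∎

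The *LP threshold algorithm* solves (LP) and returns the best of the assignments "$y=1$ if and only if $x_y>\theta$", for $0\le\theta<1$. With $n$ variables there are at most $n+1$ of these. Rounding of this kind is standard (see [BTV99, DK13]). The new point is that the thresholds at which a genclause is satisfied trace out a ladder.

**Lemma 5** *For a covering family, the LP threshold algorithm has cost at most $u$ times the value of (LP).*

**PROOF.** Choose $\theta$ uniformly in $[0,1/w)$. Consider a genclause of (LP) cost $\varepsilon$ with marginals $x_i$, where $x_0=0$. We show that it is satisfied with probability at most $u\varepsilon$. We have

$$x_i\le x_j+\varepsilon\ \text{ if }i\preceq j,\qquad \sum_{i\in S}x_i\ge1-\varepsilon\ \text{ if }S\text{ is blocking}.\tag{E}$$

Let $T$ be the least $\theta$ for which $\{i:x_i\le\theta\}$ is blocking, or $\infty$ if there is none. Applying (E) to a minimal blocking subset gives $T\ge(1-\varepsilon)/w$. Put $T'=\min(T,1/w)$.

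Let $U$ be the part of $[0,T')$ covered by the intervals $[x_j,x_i)$ with $i\preceq j$. By (C), the genclause is satisfied exactly when $\theta\in U\cup[T',1/w)$. This set is empty if $\varepsilon=0$, and the desired bound is trivial if $\varepsilon\ge1/w$. So assume $0<\varepsilon<1/w$.

Cover $U$ greedily. Let $\theta_1$ be its least point, and let $\theta_{t+1}$ be its least point that is at least $\theta_t+\varepsilon$. Suppose this gives $m$ points. Choose $i_t\preceq j_t$ with $x_{j_t}\le\theta_t<x_{i_t}$. For $s<t$,

$$x_{i_t}>\theta_t\ge\theta_s+\varepsilon\ge x_{j_s}+\varepsilon,$$

so $i_t\not\preceq j_s$ by (E). All $x_{j_t}$ are below $T$, so $J$ is not blocking. These pairs form a ladder, and $m\le d$.

The probability in question is therefore at most $wm\varepsilon$ if $T\ge1/w$, and at most $(wm+1)\varepsilon$ in any case. This suffices unless $T<1/w$, $m=d$, and the ladder has no cap.

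In that case let $L=\{i:x_i\le T\}$, which contains $J$. Choose a minimal $C\subseteq L$ with $J\cup C$ blocking, and then a minimal blocking set $S\subseteq J\cup C$. The minimality of $C$ gives $C\subseteq S$. Also $|S|=w$, since otherwise $\sum_{i\in S}x_i\le(w-1)/w<1-\varepsilon$. As $C$ is not a cap, $C\ne S$. Hence $S$ contains a member of $J$.

Put $\ell=\min(\varepsilon,T-\theta_d)$. Every member of $J$ has value at most $T-\ell$, so (E) gives $1-\varepsilon\le wT-\ell$. The measure of $U\cup[T,1/w)$ is then at most

$$(d-1)\varepsilon+\ell+\frac{\varepsilon-\ell}{w}\le d\varepsilon .$$

The probability is at most $wd\varepsilon$. ∎

**Theorem 2** *Assume (H), and let $F$ be a covering family.*

*(a) $wd\le\tau(F)\le u\le wd+1$. In particular, $\tau(F)=wd$ if no ladder of length $d$ has a cap.*

*(b) If $F$ is linked, the LP threshold algorithm is a $\tau(F)$-approximation. If in addition $w=1$, or $d=1$, or $F$ is not strictly linked, then $\tau(F)=u$.*

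*(c) If $F$ is unlinked, then for every $\lambda>\tau(F)$ one can round (SDP) in polynomial time to an assignment of cost at most $\lambda\,\mathrm{SDP}$.*

**PROOF.** Lemmas 4 and 5 give (a) and the second sentence of (b). They also give the first sentence when $F$ is not strictly linked.

Let $F$ be strictly linked, so that $a>b$ is available by Lemma 3. Take an instance and its (LP) solution $x$. Add hard genclauses enforcing $y\le y'$ whenever $x_y\le x_{y'}$, and $y=x_y$ whenever $x_y\in\{0,1\}$. These add nothing to the (LP) cost. The assignments that obey them are exactly the threshold assignments. So the optimum of the new instance is the cost found by the algorithm on the old one. By result (8), this is at most $\tau(F)$ times the (LP) value.

For (c), let $k$ bound the arity, and note that $\lambda>w$. Choose a small $\gamma<\min(1/\lambda,\,1-w/\lambda)$ and put $\kappa=k\gamma/(1-w/\lambda)$. Fix $y=1$ when $x_y\ge1/\lambda$, and $y=0$ when $x_y\le\gamma$. Overwrite these variables in the local distributions and replace their vectors by $\pm\mathbf v_0$. The (SDP) solution remains feasible.

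Consider a genclause of original cost $\varepsilon$. By (E), its constantly 0 coordinates have values at most $\varepsilon$. Moreover, if $\varepsilon<1-w/\lambda$, each of its blocking sets contains a variable fixed to 1. There are three cases.

- If $\varepsilon\ge1/\lambda$, it costs at most $\lambda\varepsilon$ under any assignment.
- If $\varepsilon\le\gamma$, it is now false, by (D).
- Otherwise its new cost is at most $(1+\kappa)\varepsilon$. No constantly 0 coordinate is fixed to 1, so by (D) the fixing to 1 moves no tuple out of the relation. If $\varepsilon<1-w/\lambda$, the subsequent fixing to 0 moves none out either. If $\varepsilon\ge1-w/\lambda$, it changes the tuple with probability at most $k\gamma\le\kappa\varepsilon$.

Let $S$ be the original (SDP) cost of the genclauses of the third kind. They form an instance of total weight at most $S/\gamma$ and of (SDP) value at most $(1+\kappa)S$. By Lemma 3 and results (1) and (2), we can assign its variables at cost at most

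$$\tau(F)(1+\kappa)S+\eta S/\gamma .$$

This is at most $\lambda S$ if we choose first $\gamma$ and then $\eta$ small enough. ∎

We can now address the question of [HP00] about genclauses on $k$ variables.

**Theorem 3** *Assume (H), and let $F$ be a covering family.*

*(a) $\tau(F)<2$ if and only if $u=1$ or every member of $F$ is a disjunction of literals. If $u=1$, the problem is polynomial.*

*(b) Unless $F$ is unlinked with $w=2$ and $u=3$, it is 2-approximable if and only if $u\le2$.*

*(c) If the genclauses have at most $k$ variables, the LP threshold algorithm is a $k\lceil k/2\rceil$-approximation. For each $k$ there is such a family with $\tau(F)=k\lceil k/2\rceil$.*

**PROOF.** (a) If $\tau(F)<2$, then $w=d=1$. For linked $F$ we get $\tau(F)=u$, so $u=1$. For unlinked $F$, (D) with $w=1$ says that each relation is a subcube, so each genclause is a disjunction. The converse follows from Lemma 5 and result (5).

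(b) Lemma 5 gives one direction. If $\tau(F)\le2$, then $wd\le2$, so $w=1$ or $d=1$. For linked $F$ this gives $u=\tau(F)\le2$. For unlinked $F$ we have $d=1$, and $u>2$ occurs only in the excluded case.

(c) A ladder uses $2d$ distinct coordinates out of $k+1$, so $d\le\lceil k/2\rceil$. Always $w\le k$. If there is a cap, then $w\le k-1$, because the cap omits $i_1$. In either case $u\le k\lceil k/2\rceil$.

For equality, take the genclauses $a$, $\ \bar y_1\cdots\bar y_k$, and

$$(y_1\oplus y_2)\vee(y_3\oplus y_4)\vee\cdots,$$

where the last disjunct is $y_k$ if $k$ is odd. Here $w=k$. The pairs $(2t-1,2t)$, preceded by $(k,0)$ when $k$ is odd, form a ladder of length $\lceil k/2\rceil$. ∎

### 3.3 Applications

#### 3.3.1 *MIN GEN2SAT*

The first row of Table 1 is result (6). For the other rows we may assume, after complementing, that $F$ is a covering family. Then $d=1$.

If $a\downarrow b\in F$, then $w=u=2$. Otherwise $w=1$, and $a\to b$ is the only genclause with a capped ladder. Without it, $u=1$. With it, the factor is 2 when $F$ is linked, that is, when $F$ contains $a\oplus b$ or $a>b$. The remaining families consist of disjunctions, and Theorem 1 applies.

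Thus adding the polynomially solvable genclause $a\oplus b$ to *MIN 2SAT* raises the best factor from about 1.1 to exactly 2.

#### 3.3.2 Minimum cost forest harvesting

The minimum cost harvesting problem of [HP00] charges for the status of each cell, and for each border between a harvested and a standing cell. It is polynomial. Take nonnegative costs and allow two further kinds of charge:

- A habitat of at most $w$ cells is charged if none of its cells is left standing.
- A corridor crossing at most $d$ borders is charged once if any of them separates cells of different status.

With $y_i=1$ for a standing cell, the new genclauses are $\bar y_1\cdots\bar y_w$ and a disjunction of $d$ exclusive-ors. The width is $w$, the depth is $d$, and no ladder has a cap. Under (H), the best factor is exactly $wd$.

## 4 Additional Remarks

Several questions remain open.

(1) Theorem 1 identifies the best factor for *MIN 2SAT* with $\sigma(F)$, but we have not evaluated this number or improved the numerical bound 1.1037. By Lemma 2, a numerical search for threshold schemes needs to test only positive configurations.

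(2) The optimality of Gaussian threshold schemes is not settled for clauses of three or more literals when $\tau(F)\le\varphi$. Theorem 2(c) gives a more complicated rounding there.

(3) When a longest ladder has a cap and the exact cases above do not apply, we have a near-optimal algorithm but no formula for its factor within $[wd,wd+1]$.

(4) We do not prove Austrin's conjecture for *MAX GEN2SAT* or *MAX DICUT*. For maximization with factor $\beta<1$, the unit clauses give only $\beta p\le\bar h(p)\le1-\beta+\beta p$. This does not bound the variance by a multiple of $p(1-p)$ when $p$ is small, so the proof of Lemma 2 does not carry over.
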